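# Sharp Exponents for the Number of Subregions in Region-Dividing Approximations to Robust Semidefinite Programs with Functional Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many subregions the region-dividing sum-of-squares approach needs to solve, with error $\varepsilon$, a robust semidefinite program with a functional variable and $p\ge2$ parameters. The program is assumed to be strictly feasible and to have a bounded optimal solution. The functional variable is taken piecewise polynomial of total degree at most $k$. The known error bound gives $O(\varepsilon^{-p})$ subregions. For axis-parallel boxes, we show that the worst-case number is of order $\varepsilon^{-(p-1)}$ for every $k\ge1$, and that an adaptive algorithm attains it. For convex subregions that may overlap, the worst-case exponent of $1/\varepsilon$ is $p$ for $k=0$, $p/2$ for $k=1$, and $\max\{(p-1)/2,\,(2p-1)/(k+2)\}$ for $k\ge2$. Here the upper and lower bounds match up to an arbitrarily small power of $\varepsilon$. All lower bounds come from one explicit family of programs, and hold however the constraint is verified on the subregions.

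## 1. INTRODUCTION

Many questions of robust control lead to linear matrix inequalities that depend polynomially on uncertain parameters. When a Lyapunov matrix or a controller may also depend on the parameters, one obtains a robust semidefinite program (robust SDP) with a functional variable:

$$\text{minimize } c^Tx\quad\text{subject to}\quad F(x,\phi(\theta),\theta)\succeq0\quad\forall\theta\in\Theta. \tag{1}$$

The unknowns are $x\in\mathbb R^n$ and a piecewise continuous vector function $\phi$. The symmetric matrix $F(x,a,\theta)$ is affine in $(x,a)$ and polynomial in $\theta$. We normalize the parameter set to $\Theta=[-1,1]^p$, assume $p\ge2$ throughout, and write $v_{\rm opt}$ for the optimal value.

A strictly feasible constraint of this kind has a polynomial solution [5], which can be certified by sums of squares (SOS) [6]. Jennawasin and Oishi [1] fix the degree instead, and divide $\Theta$ into boxes. They prove that the error is at most proportional to the largest radius of a box. Oishi [3] has the corresponding bound for matrix dilation, and [2], [4] treat programs without a functional variable. These bounds guarantee error $\varepsilon$ with $O(\varepsilon^{-p})$ subregions, whatever the degree. Piecewise polynomials on rectangular grids remain in use [7], but we know of no better published count for (1). The optimal SOS rates announced in [8] concern increasing degree, for scalar problems without a functional variable.

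This paper determines how far the exponent $p$ can be lowered. For a fixed degree $k$, the size of the approximate SDP is proportional to the number of subregions. The worst-case exponent of that number is given in Table 1.

*Table 1. Worst-case exponent of $1/\varepsilon$ under Assumption 1. Convex subregions may overlap.*

| Subregions | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|---|---|
| boxes | $p$ | $p-1$ | $p-1$ | $p-1$ | $p-1$ |
| convex, $p=2$ | $2$ | $1$ | $3/4$ | $3/5$ | $1/2$ |
| convex, $p\ge3$ | $p$ | $p/2$ | $(2p-1)/4$ | $(p-1)/2$ | $(p-1)/2$ |

Some entries have familiar analogues. The exponents $p-1$ and $(p-1)/2$ occur in the approximation of a curved hypersurface by boxes and by flat pieces [10], [11]. Piecewise polynomial approximation of a smooth function has exponent $p/(k+1)$; see [10], and [12] for tame functions. One might therefore expect $\max\{(p-1)/2,\,p/(k+1)\}$ for convex subregions. This is false for $k=2$ and for $(p,k)=(2,3)$. In those cases the decisive subregions lie at distance about $\varepsilon^{2/(k+2)}$ from the singularities of the solution.

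The proofs use several known ideas. Interpolation on simplices is standard in multiparametric convex programming [9], and the counting of dyadic cubes follows Birman and Solomyak [18]. The adaptive algorithm modifies that of [1], [4] by using support constraints, as in [16]. For convex subregions we rely on the Yomdin–Gromov lemma [13], [14] and a derivative estimate of Gromov and Kurdyka–Pawłucki [15]. The main additional step replaces Taylor approximation of the solution by a perturbed moment functional, which keeps the SOS structure of the constraint.

Section 2 collects preliminaries. Section 3 states the results and proves the upper bounds. Section 4 gives the example that proves the lower bounds, and Section 5 lists what remains open.

## 2. SUM-OF-SQUARES MATRICES AND SEMIALGEBRAIC SETS

**Definition 1.** A polynomial matrix $S(u)$, $u\in\mathbb R^p$, is SOS with respect to a set of monomials if $S=T^TT$ for a matrix $T$ whose entries are combinations of those monomials. We write $\mathcal Q$ for the cone of matrices $S_0+\sum_{i=1}^p(1-u_i^2)S_i$ with all $S_i$ SOS.

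Once the monomials are fixed, membership in $\mathcal Q$ is an SDP constraint [6]. If $R\in\mathcal Q$, then $W^T(R\otimes I)W\in\mathcal Q$ for every polynomial matrix $W$ of suitable size.

For a polynomial matrix $E$, let $\|E\|$ be the sum of the spectral norms of its coefficients. We write $E=O(t)$ for $\|E\|\le Ct$. In bounded degree this is equivalent to the same kind of bound on the values of $E$ on any fixed ball. The letters $C$ and $\kappa$ denote positive constants that are independent of $\varepsilon$ and of the subregion, and may change from line to line.

**Lemma 1.** If $E$ is symmetric, then $\|E\|I+E\in\mathcal Q$. Only divisors of the monomials of $E$ are needed.

*Proof.* For a monomial $v$ and a symmetric matrix $A$,

$$\|A\|I+vA=\tfrac12(1+v)(\|A\|I+A)+\tfrac12(1-v)(\|A\|I-A),$$

and $1\pm v=\frac12(1\pm v)^2+\frac12(1-v^2)$. Finally, $1-v^2$ telescopes into terms $(1-u_i^2)w^2$ with $w$ dividing $v$. □

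We use the basic properties of semialgebraic sets [17] freely, together with the following known facts.

**Proposition 2.**

(a) [13], [14] Let $\{X_t\}$ be a uniformly bounded semialgebraic family of sets of dimension at most $d$, and let $N\ge1$. There is $C$ such that each $X_t$ is the union of at most $C$ images of maps $(0,1)^d\to X_t$ of $C^N$-norm at most $C$.

(b) For a semialgebraic family of subsets of $\mathbb R^p$ of dimension at most $p-1$, there is $C$ with the following property. If any cube is cut into $l^p$ equal cubes, each member of the family meets at most $Cl^{p-1}$ of them.

(c) [13], [15] Let $\Phi$ be a bounded semialgebraic map on an open cube $U\subset\mathbb R^p$, and let $N\ge1$. There is a closed semialgebraic set $Z\supset\partial U$ of dimension $p-1$ such that $\Phi$ is $C^N$ on $U\setminus Z$ and

$$|\partial^\beta\Phi(\theta)|\le C\operatorname{dist}(\theta,Z)^{-|\beta|}\qquad(|\beta|\le N).$$

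Part (b) follows from (a) after rescaling. We recall the proof of (c). Choose finitely many directions whose pure derivatives span all derivatives of order at most $N$. Choose $Z$ so that, off $Z$, the map is $C^{N+1}$ and the pure derivatives of its components up to order $N+1$ have locally constant sign. On a segment of length $\operatorname{dist}(\theta,Z)$ centered at $\theta$, the absolute value of an $i$th derivative is then monotone. On one half of the segment it is at least its value at $\theta$, and an $i$th finite difference there gives the bound.

## 3. THE COST OF THE REGION-DIVIDING APPROACH

### 3.1 Construction of the approximate problems

A *covering* is a family $\Delta=\{\Theta^{[j]}\}_{j=1}^J$ of closed convex sets with union $\Theta$. It is a *division* if their interiors are disjoint. To each subregion we assign a polynomial $\phi^{[j]}$ of total degree at most $k$, and consider

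$$P_0(\Delta):\quad\text{minimize }c^Tx\quad\text{subject to}\quad F(x,\phi^{[j]}(\theta),\theta)\succeq0\quad\forall\theta\in\Theta^{[j]},\ \forall j.$$

Overlaps do no harm, since at each $\theta$ one may use the first subregion containing it. We obtain a standard SDP, denoted $P(\Delta)$, in two situations.

*Boxes.* Let $\Delta$ be a division into axis-parallel boxes, and let $u\in[-1,1]^p$ be the normalized coordinates of a box. As in [1], we require

$$F(x,\phi^{[j]}(\theta),\theta)\in\mathcal Q. \tag{2}$$

We use the monomial bases of [1, Theorem 2]. If $d_i\ge1$ bounds the degree of the left side in $\theta_i$, they consist of the monomials of degree at most $d_i+1$ in each $\theta_i$ for $S_0$, and at most $d_i$ for the other SOS matrices.

*Parallelotopes.* Let $\Theta^{[j]}=\Theta\cap\Pi^{[j]}$, where $\Pi^{[j]}$ is the image of $[-1,1]^p$ under an affine bijection $u\mapsto\theta(u)$. We require

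$$F(x,\phi^{[j]}(\theta),\theta)=R_0+\sum_{i=1}^p(1-\theta_i^2)R_i,\qquad R_0,\dots,R_p\in\mathcal Q. \tag{3}$$

Here we use the monomials of total degree at most $4k+\deg_\theta F+2$.

In both situations $v_{\rm opt}\le\inf P_0(\Delta)\le\inf P(\Delta)$. We prove upper bounds for $P(\Delta)$ and lower bounds for $P_0(\Delta)$.

### 3.2 Sharp bounds on the number of subregions

**Assumption 1.**

(a) There is $x^0$ such that, for each $\theta\in\Theta$, some $a$ satisfies $F(x^0,a,\theta)\succ0$.

(b) There are $x^*$ with $c^Tx^*=v_{\rm opt}$ and a number $\bar a$ such that, for each $\theta\in\Theta$, some $a$ with $|a|\le\bar a$ satisfies $F(x^*,a,\theta)\succeq0$.

This follows from Assumption 1 of [1], by passing to the limit along a bounded minimizing sequence.

**Theorem 3.** Let $k\ge1$.

(i) Under Assumption 1, for all small $\varepsilon>0$ there is a division into $J\le C\varepsilon^{-(p-1)}$ boxes with $\inf P(\Delta)-v_{\rm opt}\le\varepsilon$.

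(ii) There is a program satisfying Assumption 1 for which every covering by boxes with $\inf P_0(\Delta)-v_{\rm opt}\le\varepsilon$ has $J\ge\kappa(k\varepsilon)^{-(p-1)}$. Here $\kappa$ depends only on $p$.

By (ii), the total number $J\binom{p+k}{p}$ of monomials is at least $\kappa\varepsilon^{-(p-1)}$ even if $k$ grows as $\varepsilon\to0$.

The division in (i) can be found without knowing a solution of (1). For $B\subset\Delta$, let $v(B)\in[-\infty,\infty]$ be the optimal value when (2) is imposed only on the boxes of $B$. We suppose that these values can be compared exactly.

**Algorithm:**

0. Put $\Delta=\{\Theta\}$.
1. Compute $v(\Delta)=\inf P(\Delta)$.
2. By trying to delete each box once, find an inclusion-minimal $B\subset\Delta$ with $v(B)=v(\Delta)$.
3. Cut every box of $B$ into $2^p$ equal boxes, and return to Step 1.

**Theorem 4.** Let $k\ge1$ and let Assumption 1 hold. For all small $\varepsilon$, the algorithm reaches a division with $\inf P(\Delta)-v_{\rm opt}\le\varepsilon$ and $J\le C\varepsilon^{-(p-1)}$.

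**Remark:** The algorithm of [1] selects a box on which some Gram matrix is singular. With the stated bases and $p\ge2$, every box passes this test. Indeed, the monomial $\prod_i\theta_i^{2d_i+2}$ arises only from the last diagonal block of the Gram matrix of $S_0$, so that block vanishes. This is why Step 2 uses a different rule.

Our main result concerns general convex subregions. Put

$$e(p,0)=p,\qquad e(p,1)=\frac p2,\qquad e(p,k)=\max\Big\{\frac{p-1}2,\ \frac{2p-1}{k+2}\Big\}\quad(k\ge2).$$

**Theorem 5.** Let $k\ge0$ and $\eta>0$.

(i) Under Assumption 1, for all small $\varepsilon$ there is a covering by $J\le C\varepsilon^{-e(p,k)-\eta}$ parallelotopes, intersected with $\Theta$, with $\inf P(\Delta)-v_{\rm opt}\le\varepsilon$.

(ii) There is a program satisfying Assumption 1 for which, for all small $\varepsilon$, every covering with $\inf P_0(\Delta)-v_{\rm opt}\le\varepsilon$ has $J\ge\kappa\varepsilon^{-e(p,k)+\eta}$.

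The constants may depend on the program, on $k$ and on $\eta$. The program in (ii) may depend on $\eta$.

### 3.3 A proof of the upper bounds for boxes

Put $G(a,\theta)=F(x^*,a,\theta)$. Let $\phi^*(\theta)$ be the vector of least norm with $G(\phi^*(\theta),\theta)\succeq0$. This function is bounded and semialgebraic, but it may be discontinuous.

We first reduce all upper bounds to a local question. By Assumption 1(a) and compactness, there are $\mu>0$ and finitely many vectors $a$ such that, at each $\theta\in\Theta$, one of them satisfies $F(x^0,a,\theta)\succeq2\mu I$. By Lemma 1 there is then $h_0>0$ such that, on every box or parallelotope of diameter at most $h_0$ that meets $\Theta$, one of them satisfies $F(x^0,a,\theta(u))-\mu I\in\mathcal Q$.

Call a box or parallelotope *$\varepsilon$-good* if its diameter is at most $h_0$ and, for some polynomial $q$ of degree at most $k$, the matrix $G(q(\theta),\theta)+\varepsilon I$ has the representation (2) or (3), respectively. On such a subregion, the pair

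$$x_\varepsilon=\frac{\mu x^*+\varepsilon x^0}{\mu+\varepsilon},\qquad\phi^{[j]}=\frac{\mu q+\varepsilon a}{\mu+\varepsilon} \tag{4}$$

satisfies the constraint of $P(\Delta)$. Also $c^Tx_\varepsilon\le v_{\rm opt}+C\varepsilon$. Hence the error is at most $C\varepsilon$ if all subregions are $\varepsilon$-good.

**Lemma 6.** Let $k\ge1$. For small $\varepsilon$, at most $C\varepsilon^{1-p}$ dyadic subcubes of $\Theta$, of all sizes together, fail to be $\varepsilon$-good.

*Proof.* Consider a dyadic cube of side $h\le1/p$. Let $\theta^0$ be its vertex farthest from the origin, and prolong the edges at $\theta^0$ to length $ph$. Their endpoints $\theta^1,\dots,\theta^p$ span with $\theta^0$ a simplex that contains the cube and lies in $\Theta$. Let $w_i$ be its barycentric coordinates, and put

$$a^i=\phi^*(\theta^i),\qquad q=\sum_iw_ia^i,\qquad\omega=\max_i|a^i-a^0|.$$

Since $\sum_iw_i(\theta)(\theta-\theta^i)=0$, on the cube we have

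$$\begin{aligned}G(q,\theta)-\sum_iw_iG(a^i,\theta^i)&=\sum_iw_i\big[\partial_\theta G(a^i,\theta)-\partial_\theta G(a^0,\theta)\big](\theta-\theta^i)+O(h^2)\\&=O(h\omega+h^2).\end{aligned}$$

Each $w_i$ is affine and nonnegative on the cube, so it lies in $\mathcal Q$ by Lemma 1. Applying that lemma also to the remainder, we see that the cube is $\varepsilon$-good if $h\le\kappa\sqrt\varepsilon$ and $h\omega\le\kappa\varepsilon$.

Since $\omega$ is bounded, all cubes with $h\le\kappa\varepsilon$ are good. The cubes with $h>\kappa\sqrt\varepsilon$ number $O(\varepsilon^{-p/2})=O(\varepsilon^{1-p})$.

For the remaining sizes, let $Z\supset\partial\Theta$ be a closed semialgebraic set of dimension $p-1$ off which $\phi^*$ is $C^1$. If a cube is not good, its simplex meets $Z$ or the set

$$A_h=\{\theta\in\Theta\setminus Z:\ |D\phi^*(\theta)|>\kappa\varepsilon h^{-2}\}.$$

A cube that meets $A_h$ lies in it or meets its boundary. By Proposition 2(b), at most $C(h^{1-p}+h^{-p}\operatorname{vol}A_h)$ cubes of side $h$ are therefore not good. Over dyadic $h>\kappa\varepsilon$, the first terms sum to $O(\varepsilon^{1-p})$. For the second terms, a geometric series at each point gives

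$$\sum_hh^{-p}\operatorname{vol}A_h\le C\varepsilon^{2-p}\sum_hh^{-2}\operatorname{vol}A_h\le C\varepsilon^{1-p}\int_{\Theta\setminus Z}|D\phi^*|.$$

The integral is finite. Indeed, on axis-parallel lines each component of $\phi^*$ is bounded and has a uniformly bounded number of intervals of monotonicity. □

*Proof of Theorems 3(i) and 4.* Each box constrains $x$ to a convex subset of $\mathbb R^n$. For $v<v(B)$, the sets belonging to $B$ have no common point with $c^Tx\le v$. By Helly's theorem the same is true of some $n+1$ or fewer of them. Letting $v\uparrow v(B)$ and using minimality, we get $|B|\le n+1$.

While $v(\Delta)>c^Tx_\varepsilon$, the family $B$ contains a box that is not $\varepsilon$-good, by (4). Each box is cut at most once. By Lemma 6, we have $v(\Delta)\le c^Tx_\varepsilon$ after at most $C\varepsilon^{1-p}$ rounds. Each round adds fewer than $(n+1)2^p$ boxes. Rescaling $\varepsilon$ finishes the proof. □

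### 3.4 A proof of the upper bound for convex subregions

We now prove Theorem 5(i). Parallelotopes are produced by the following observation.

(∗) Let $\Lambda:\mathbb R^l\to\mathbb R^p$ be an affine surjection. Let $V$ be $R$ times a linear isometry from $\mathbb R^p$ onto the orthogonal complement of the kernel of its linear part. Then $\theta(u)=\Lambda(Vu)$ is an affine bijection, and the image of $[-1,1]^p$ contains the $\Lambda$-image of the ball of radius $R$ about the origin.

We always take $R=O(1)$, so the arguments of $\Lambda$ become linear functions of $u$ with bounded coefficients.

For $k=0$, constants on cubes of side about $\varepsilon$ suffice, as in [1].

For $k=1$, apply Proposition 2(a), with $N=2$, to the graph of $\theta\mapsto(\phi^*,G(\phi^*,\theta)^{1/2})$. Cut the chart domains into $O(\varepsilon^{-p/2})$ cubes of side about $\sqrt\varepsilon$, with normalized coordinates $\xi$. The affine Taylor polynomials $\psi,\chi,W$ of the three components of a chart satisfy $G(\chi,\psi)=W^TW+O(\varepsilon)$. Apply (∗) to $\Lambda(\xi,\zeta)=\psi(\xi)+\varepsilon\zeta$. The resulting parallelotopes cover $\Theta$, and are $C\varepsilon$-good by Lemma 1, with $q=\chi$.

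From now on $k\ge2$. We may assume $\eta<1$. Put $\lambda=\varepsilon^\eta$, fix an integer $N\ge1/\eta$, and take $\varepsilon$ small.

**Step 1: extension beyond $\Theta$.** Define

$$H((a,b),\theta)=\operatorname{diag}\Big(G(a,\theta)-\sum_ib_i(1-\theta_i^2)I,\ b_1,\dots,b_p\Big).$$

For $\theta\in U=(-2,2)^p$, take $a=\phi^*(\bar\theta)$, where $\bar\theta$ is the nearest point of $\Theta$. Take $b_i$ equal to a large constant if $|\theta_i|>1$, and zero otherwise. For $|\theta_i|>1$ we have $|\theta_i-\bar\theta_i|\le\theta_i^2-1$, so this choice makes $H\succeq0$. We thus have a bounded semialgebraic map $\Phi=(\varphi,T)$ on $U$ with

$$H(\varphi(\theta),\theta)=T(\theta)^TT(\theta).$$

Moreover,

$$G+(p+1)\varepsilon I=\Big[G-\sum_ib_i(1-\theta_i^2)I+\varepsilon I\Big]+\sum_i(1-\theta_i^2)(b_i+\varepsilon)I+\varepsilon|\theta|^2I.$$

Hence a small parallelotope is $(p+1)\varepsilon$-good whenever $H(q,\theta)+\varepsilon I\in\mathcal Q$ for some $q$ of degree at most $k$.

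**Step 2: charts of level sets.** Take $Z$ from Proposition 2(c), for derivatives of $\Phi$ up to order $N+1$. For $\rho_0:=\varepsilon/\lambda\le\rho\le2$, let

$$\Sigma_\rho=\{\theta\in U:\operatorname{dist}(\theta,Z)=\rho\}.$$

The distance decreases as one moves toward a nearest point of $Z$. Thus $\Sigma_\rho$ has no interior, and its dimension is at most $p-1$. Attach to $\rho$ the scales

$$r=\lambda\rho\in[\varepsilon,1],\qquad\sigma=\lambda\max\Big\{\Big(\frac\varepsilon r\Big)^{1/k},\Big(\frac\varepsilon{\sqrt r}\Big)^{1/(k+1)}\Big\},\qquad\delta=\sqrt r\,\sigma. \tag{5}$$

Note that $\delta\le\sigma\le\lambda$.

For $\theta\in\Sigma_\rho$, the Taylor polynomial of degree $N$ of $z\mapsto\Phi(\theta+rz)$ has bounded coefficients. Its error on $|z|\le1$ is $O(\lambda^{N+1})=O(\varepsilon)$. The graphs of these coefficients over $\Sigma_\rho$ form a bounded semialgebraic family with parameters $(\rho,\lambda)$.

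Proposition 2(a) covers each graph by $O(1)$ charts. A chart consists of a point $\psi(s)\in\Sigma_\rho$ and polynomials $\chi(s,z)$, $W(s,z)$ of degree at most $N$ in $z$. All have bounded $C^{k+1}$-norm in $s\in(0,1)^{p-1}$, and

$$H(\chi,\psi+rz)=W^TW+O(\varepsilon)\qquad(|z|\le1).$$

Cut each chart domain into $O(\delta^{1-p})$ cubes of side between $\delta/2$ and $\delta$. On a cube with center $s_0$, put $s=s_0+\delta\xi$ and replace $\psi,\chi,W$ by their Taylor polynomials of degree $k$ in $\xi$, keeping the names. Their terms of degree $i$ in $\xi$ are $O(\delta^i)$. As polynomials in $(\xi,z)$,

$$H(\chi,\psi+rz)=W^TW+O(\varepsilon+\delta^{k+1}). \tag{6}$$

**Step 3: the covering.** Use the levels $\rho_0,\rho_1,\dots\le2$ defined by $\rho_{i+1}=\rho_i+r_i\sigma_i$. For each level and each cube of Step 2, let $\psi_{\rm aff}$ be the affine part of $\psi$, and apply (∗) to

$$\Lambda(\xi,\zeta,\zeta')=\psi_{\rm aff}(\xi)+r\sigma\zeta+\rho_0\zeta'.$$

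We check that these parallelotopes cover $\Theta$ if $R$ is a large constant.

If $\rho_i\le\operatorname{dist}(\theta,Z)<\rho_{i+1}$, moving toward a nearest point of $Z$ shows that $\theta$ is within $r_i\sigma_i$ of $\Sigma_{\rho_i}$.

If $\operatorname{dist}(\theta,Z)<\rho_0$, cut the cube of side $2l\rho_0$ centered at $\theta$ into $l^p$ cubes. For a large fixed $l$, one of them misses $Z$ by Proposition 2(b). Its center has distance at least $\rho_0$ from $Z$. By continuity, $\theta$ is within $C\rho_0$ of $\Sigma_{\rho_0}$.

Finally, each chart differs from $\psi_{\rm aff}$ on its cube by $O(\delta^2)=O(r\sigma)$. This proves the covering property. The diameters are $O(\lambda+\rho_0)$, hence at most $h_0$. We discard the parallelotopes that miss $\Theta$.

**Step 4: every parallelotope is $C\rho_0$-good.** Regard $\xi,\zeta,\zeta'$ as linear functions of $u$, and put

$$t(u)=\sigma\zeta-\frac{\psi(\xi)-\psi_{\rm aff}(\xi)}r,\qquad\text{so that}\qquad\theta(u)=\psi(\xi)+rt(u)+\rho_0\zeta'.$$

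For $i\ge2$ we have $\delta^i/r\le\sigma^i$. So the terms of degree $i$ in $t$, and in each fixed power $t^\beta$, are $O(\sigma^i)$.

Let $\ell=k-1$ if the first term attains the maximum in (5), and $\ell=k$ otherwise. Write $[\,\cdot\,]_\ell$ for truncation to degree $\ell$ in $u$. For $\gamma\in[0,1]$, define

$$m_\beta(u)=(1-\gamma)[t^\beta]_\ell+\gamma\langle z^\beta\rangle,\qquad L\Big(\sum_\beta f_\beta(u)z^\beta\Big)=\sum_\beta f_\beta(u)m_\beta(u),$$

where $\langle\cdot\rangle$ is the average over the unit ball. Then $L1=1$.

Let $\mathbf v(z)$ list the monomials of degree at most $N$, and put $\hat{\mathbf v}=[\mathbf v(t)]_\ell$. We have

$$M:=L(\mathbf v\mathbf v^T)=(1-\gamma)\hat{\mathbf v}\hat{\mathbf v}^T+\gamma\langle\mathbf v\mathbf v^T\rangle+E,$$

where $E$ is symmetric of degree at most $2\ell$, and $E=O(\sigma^{\ell+1})$ uniformly in $\gamma$. The fixed matrix $\langle\mathbf v\mathbf v^T\rangle$ is positive definite. Choose $\gamma=C_1\sigma^{\ell+1}$ with $C_1$ large; this is at most $1$ for small $\varepsilon$. Lemma 1 then gives $M\in\mathcal Q$. If $\mathbf W(u)$ stacks the coefficients of $W$ with respect to $z$, it follows that

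$$L(W^TW)=\mathbf W^T(M\otimes I)\mathbf W\in\mathcal Q. \tag{7}$$

This representation needs only monomials of degree at most $3k$.

Put $\hat q=L\chi$. Since $H$ is affine in its first argument and $L1=1$,

$$H(\hat q,\theta(u))=LH(\chi,\psi+rz)+L\big[H(\chi,\psi+rt)-H(\chi,\psi+rz)\big]+O(\rho_0).$$

The bracket has coefficients $O(r)$ and vanishes at $z=t$. Since $m_\beta-t^\beta=O(\sigma^{\ell+1})$, its image under $L$ is $O(r\sigma^{\ell+1})$.

Now let $q=[\hat q]_k$. Each discarded term is $O(\delta^i\sigma^{i'})$ with $i'\le\ell$ and $i+i'\ge k+1$. Thus $q-\hat q=O(\delta^{k+1-\ell}\sigma^\ell)$. Together with (6), this yields

$$H(q,\theta(u))=L(W^TW)+O\big(\rho_0+r\sigma^{\ell+1}+\delta^{k+1-\ell}\sigma^\ell\big). \tag{8}$$

The last two terms are at most $r\sigma^k$ if $\ell=k-1$, and at most $\sqrt r\,\sigma^{k+1}$ if $\ell=k$. By (5) and the choice of $\ell$, they are at most $\varepsilon$.

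The remainder in (8) is the difference of two matrices of degree at most $4k+\deg_\theta F+2$. Lemma 1 and (7) therefore give $H(q,\theta)+C\rho_0I\in\mathcal Q$ with the allowed monomials. Step 1 now applies, with $C\rho_0$ in place of $\varepsilon$.

**Step 5: counting.** We have $r_{i+1}=r_i(1+\lambda\sigma_i)$, so a range $[r,2r]$ contains $O(1/(\lambda\sigma))$ levels. Each level has $O(\delta^{1-p})$ parallelotopes. The range thus contributes at most

$$C\lambda^{-p-1}r^{-(p-1)/2}\min\big\{(r/\varepsilon)^{p/k},\ (\sqrt r/\varepsilon)^{p/(k+1)}\big\}.$$

The two entries of the minimum agree at $r=\varepsilon^{2/(k+2)}$, and on either side the expression is a power of $r$. Apart from the factor $C\lambda^{-p-1}$, its values at $r=\varepsilon$, $\varepsilon^{2/(k+2)}$ and $1$ are

$$\varepsilon^{-(p-1)/2},\qquad\varepsilon^{-(2p-1)/(k+2)},\qquad\varepsilon^{-p/(k+1)}.$$

The third is at most the second, because $pk\ge k+1$. Summing over dyadic ranges gives

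$$J\le C\varepsilon^{-e(p,k)-(p+1)\eta}\log(1/\varepsilon).$$

By (4), the error is at most $C\rho_0=C\varepsilon^{1-\eta}$. Since $\eta$ is arbitrary, Theorem 5(i) follows. □

## 4. WORST-CASE EXAMPLE

Write $\theta=(y,\theta_p)$ with $y\in\mathbb R^{p-1}$, and put $g(\theta)=\theta_p-|y|^2$. This function is concave and at most $1$ on $\Theta$. Fix an integer $\nu\ge2$, and put $\alpha=1/\nu$.

The functional variable is $(a_0,\dots,a_{\nu-1},b_1,\dots,b_p)$. With the abbreviations $a_\nu=ga_0$ and $a_{\nu+1}=ga_1$, we minimize the scalar $x$ subject to

$$\begin{bmatrix}a_{j-1}+x&a_j\\a_j&a_{j+1}+x\end{bmatrix}\succeq0\qquad(j=1,\dots,\nu), \tag{9}$$

$$1-a_0+x\ge0,\qquad g(a_0-1)+x\ge0, \tag{10}$$

$$x\pm(b_i-\theta_ia_1)\ge0\qquad(i=1,\dots,p). \tag{11}$$

By (11), $x\ge0$. The value $x=0$ is attained by $a_j=g^{j/\nu}$ where $g>0$, $a_j=0$ elsewhere, and $b_i=\theta_ia_1$. Hence $v_{\rm opt}=0$. Since $x$ enters as $xI$, both our Assumption 1 and that of [1] hold.

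Suppose that $\inf P_0(\Delta)\le\varepsilon/2$, where $\varepsilon\le1$. Then each subregion carries polynomials of degree at most $k$ satisfying (9)–(11) with $x=\varepsilon$. We fix such polynomials. The diagonal entries of (9), together with (10), give

$$|a_0|\le2,\qquad|a_0-1|\le\varepsilon/g\ \text{ if }g>0,\qquad a_0\le\varepsilon/|g|\ \text{ if }g<0. \tag{12}$$

### 4.1 Subregions on the paraboloid

**Lemma 7.** Let $k\ge1$ and $\delta=120k\varepsilon$. No subregion meets both $\{g\le-\delta\}$ and $\{g\ge\delta\}$.

*Proof.* Otherwise, follow a segment in the subregion from a point with $g\le-\delta$ to the first point with $g=\delta$. Parametrize it so that $g=0$ at $t=0$ and $g=\delta$ at $t=1$. Then $g=\delta(t+\beta t(1-t))$, where $0\le\beta\le1$ by concavity and $g'(1)\ge0$. Since $g(-1/3)\ge-7\delta/9$, the segment contains $[-1/3,1]$.

Put $t_0=1/(30k)$. Then $g(t_0)\ge4\varepsilon$ and $g(-t_0)\le-4\varepsilon$, so (12) gives $a_0(t_0)-a_0(-t_0)\ge1/2$. But Bernstein's inequality on $[-1/3,1/3]$ gives $|a_0'|\le7k$ on $[-1/6,1/6]$. The difference is thus at most $14/30$, a contradiction. □

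*Proof of Theorem 3(ii).* We may assume $\delta\le1$, since otherwise the bound is trivial. Consider the points with $g=-\delta$ and $y\in[1/(2p),1/p]^{p-1}$. They lie in $\Theta$.

A box containing two of them, $\theta$ and $\theta'$, contains $(\min(y,y'),\max(\theta_p,\theta_p'))$, with the minimum taken coordinatewise. At that point

$$g\ge-\delta+\tfrac12\sum_i|y_i^2-y_i'^2|\ge-\delta+\frac{|y-y'|}{2p}.$$

Lemma 7 gives $|y-y'|\le4p\delta$. Hence $J\ge\kappa\delta^{1-p}$. □

For a general convex subregion, use the midpoint of $\theta$ and $\theta'$ instead. There $g=-\delta+|y-y'|^2/4$, and the same argument gives

$$J\ge\kappa(k\varepsilon)^{-(p-1)/2}. \tag{13}$$

### 4.2 Subregions at an intermediate distance

Constants in this subsection depend only on $p$, $k$ and $\nu$.

**Lemma 8.** Where $g>0$, we have $|a_1-g^\alpha|\le(2\nu+1)\varepsilon/g$.

*Proof.* Put $s=g^\alpha\le1$, $\hat a_j=a_j/s^j$ and $D_j=\hat a_{j+1}-\hat a_j$. Testing (9) with the vector $(s,-1)$ gives

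$$D_j\ge D_{j-1}-2\varepsilon/s^{\nu+1}\qquad(j=1,\dots,\nu).$$

Since $\hat a_\nu=\hat a_0$ and $\hat a_{\nu+1}=\hat a_1$, we have $D_\nu=D_0$. So every $D_j$ is within $2\nu\varepsilon/s^{\nu+1}$ of $D_0$. Also $D_0+\dots+D_{\nu-1}=0$, whence $|D_0|\le2\nu\varepsilon/s^{\nu+1}$. This says $|a_1-sa_0|\le2\nu\varepsilon/g$. Now use (12). □

**Lemma 9.** Let $k\ge1$. Suppose that $h(t)=h(0)(1+At-Bt^2)$, with $B\ge0$, takes values in $[1,3]$ on $[-1,1]$. Suppose also that a polynomial $q$ of degree at most $k$ satisfies $|h^\alpha-q|\le\tau$ there. Let $f_j$ and $q_j$ be the Taylor coefficients of $f=h^\alpha$ and $q$ at $0$. For $1\le j\le k+2$,

$$|f_j-q_j|\le C\tau,\qquad|f_j|\ge\begin{cases}\kappa(A^2+B)^{j/2},&j\text{ even},\\ \kappa|A|(A^2+B)^{(j-1)/2},&j\text{ odd}.\end{cases}$$

*Proof.* We have $f^{(k+1)}=h^{\alpha-k-1}P$ for a polynomial $P$ of degree at most $k+1$. Fix $k+2$ disjoint closed subintervals. In each, the mean value theorem for finite differences gives a point where $|f^{(k+1)}|\le C\tau$. Interpolation yields $P=O(\tau)$, so $f^{(k+1)}$ and $f^{(k+2)}$ are $O(\tau)$ on $[-1,1]$. The Taylor polynomial of degree $k$ of $f-q$ is then $O(\tau)$ as well. This proves the first estimate.

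For the second, expand

$$f_j=h(0)^\alpha\sum_{0\le i\le j/2}\binom\alpha{j-i}\binom{j-i}iA^{j-2i}(-B)^i.$$

The number $\binom\alpha{j-i}$ is nonzero with sign $(-1)^{j-i-1}$, so all terms have the same sign. □

*Proof of Theorem 5(ii).* By (13), it remains to treat $k=0,1,2$ and $(p,k)=(2,3)$. For $0<r\le1/4$, the shell $Y_r=\{\theta\in\Theta:r\le g\le2r\}$ has volume at least $\kappa r$. We bound the part of it that one subregion can cover.

Let $k=0$. On a subregion meeting $Y_{1/4}$, the constant $a_1$ is at least $\kappa$ by Lemma 8. By (11) the subregion has diameter $O(\varepsilon)$. Hence $J\ge\kappa\varepsilon^{-p}$.

Let $k\ge1$. We shall choose $r$ so that $\tau=(2\nu+1)\varepsilon r^{-1-\alpha}$ tends to zero. Take a subregion meeting $Y_r$, and let $K$ be its intersection with the convex set $\{g\ge r\}$. By Lemma 8, Lemma 9 applies with $h=g/r$ and $q=a_1/r^\alpha$ on every segment of $K$ where $g\le3r$.

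One of $k+1$ and $k+2$ is even, and the corresponding $q_j$ vanishes. Hence $A^2+B\le C\tau^{2/(k+2)}$ on every such segment. For small $\varepsilon$, none of them can run from $g\le2r$ to $g=3r$. Thus $g<3r$ on all of $K$.

We may assume that $K$ has interior. By John's theorem there are a point $\theta^c=(y^c,\theta_p^c)$ and a centered ellipsoid $\mathcal E$ with $\theta^c+\mathcal E\subset K\subset\theta^c+p\mathcal E$. For $v=(v_y,v_p)\in\mathcal E$,

$$g(\theta^c+tv)=g(\theta^c)+t\,l(v)-t^2|v_y|^2,\qquad l(v)=v_p-2y^c\cdot v_y.$$

On this segment, $|A|$ is comparable to $|l(v)|/r$, and $B$ to $|v_y|^2/r$. Put

$$\mathsf a=\max_{\mathcal E}|l(v)|/r,\qquad\mathsf b=\max_{\mathcal E}|v_y|/\sqrt r.$$

The map $v\mapsto(v_y,l(v))$ preserves volume, so

$$\operatorname{vol}K\le Cr^{(p+1)/2}\,\mathsf a\,\mathsf b^{p-1}. \tag{14}$$

For $k=1$, take $r=1/4$. Lemma 9 with $j=2$ gives $\mathsf a^2+\mathsf b^2\le C\varepsilon$. By (14), $J\ge\kappa\varepsilon^{-p/2}$.

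For $k=2,3$, take

$$r=\varepsilon^{2/(k+2+2\alpha)},\qquad\sigma=\sqrt r,\qquad\text{so that}\quad\tau=(2\nu+1)\sigma^k.$$

We use the inequality

$$\max_{\mathcal E}|P_1|\,\max_{\mathcal E}|P_2|\le C\max_{\mathcal E}|P_1P_2| \tag{15}$$

for polynomials of bounded degree. It holds on a ball by compactness, and is affinely invariant.

Let $\Gamma(v)$ be the homogeneous part of degree $k$ of $a_1(\theta^c+v)$. Since $\deg b_i\le k$, the part of degree $k+1$ of $b_i-\theta_ia_1$ is $-v_i\Gamma(v)$. Restricting (11) to segments through $\theta^c$ gives $|v_i\Gamma(v)|\le C\varepsilon$ on $\mathcal E$. By (15),

$$\max_{\mathcal E}|\Gamma|\le\frac{C\varepsilon}{\sqrt r\,\mathsf b}.$$

On the segment with direction $v$ we have $q_k=\Gamma(v)/r^\alpha$. Lemma 9 therefore yields

$$|f_k|\le C\sigma^k(1+\sigma/\mathsf b)\qquad\text{for all }v\in\mathcal E. \tag{16}$$

*Case $k=2$.* By (16) and Lemma 9, $\mathsf a^2+\mathsf b^2\le C\sigma^2(1+\sigma/\mathsf b)$. This gives first $\mathsf b\le C\sigma$ and then $\mathsf a^2\mathsf b\le C\sigma^3$. Hence $\mathsf a\mathsf b\le C\sigma^2$, and $\mathsf a\mathsf b^{p-1}\le C\sigma^p$.

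*Case $k=3$, $p=2$.* By (15), (16) and Lemma 9,

$$\mathsf a(\mathsf a^2+\mathsf b^2)\le C\sigma^3(1+\sigma/\mathsf b).$$

If $\mathsf b\ge\sigma$, this gives $(\mathsf a\mathsf b)^{3/2}\le C\sigma^3$. If $\mathsf b<\sigma$, multiplication by $\mathsf b$ gives $(\mathsf a\mathsf b)^2\le C\sigma^4$. Again $\mathsf a\mathsf b^{p-1}\le C\sigma^p$.

In both cases, (14) gives $\operatorname{vol}K\le Cr^{(2p+1)/2}$. The sets $K$ cover $Y_r$, so

$$J\ge\kappa r^{-(2p-1)/2}=\kappa\,\varepsilon^{-(2p-1)/(k+2+2/\nu)}.$$

Taking $\nu$ large completes the proof. □

## 5. CONCLUSION

For strictly feasible programs with a bounded optimal solution and $p\ge2$, we have determined the worst-case exponent of the number of subregions for every total degree. On boxes, affine pieces and adaptive division lower it from $p$ to $p-1$, and higher degree lowers it no further. On convex subregions that may overlap, it falls to $(p-1)/2$. This requires degree three, or degree four when $p=2$.

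Three questions remain open. Theorem 5(i) uses overlapping subregions, and we have not shown that its exponents are attained by divisions, although the lower bounds do apply to divisions. Its covering is built from an optimal solution, and we have no counterpart of the adaptive algorithm for it. Finally, for $k\ge2$ we have not removed the loss $\eta$ from the upper bound.
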